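\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{Age of Instability below the Data-Rate Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much communication can be saved when control performance is measured by the age of system instability (AoSI). A controllable and observable linear plant, with no stable eigenvalues and with bounded disturbances, is controlled over a discrete memoryless channel with an energy budget, feedback and shared randomness. The plant is in the stable mode when $p$ linear features of its state lie within a tolerance, which may be chosen large. We optimize over all causal codes and controllers. First, except at finitely many capacities, the optimal average AoSI is an explicit staircase function of the capacity, governed by the eigenvalue ratios that are roots of unity. Without such ratios, it jumps from zero to infinity at the classical data-rate limit. Second, where the average is infinite, we find its optimal linear growth rate in closed form, for almost every plant and for every single-feature plant with an algebraic system matrix. For these plants, communication becomes useful once the capacity covers the $p$ fastest eigenvalues, and the optimal rate is approached by returning to the stable mode at geometrically spaced times.
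\end{abstract}

\section{Introduction}
Semantic communication rests on the idea that a link should carry only what a task requires \cite{uysal}. For stabilization tasks, Kriouile, Assaad and Soleymani \cite{kas} divide the states of a high-dimensional plant into a stable mode and an unstable mode. They charge the time elapsed since the plant was last in the stable mode. This age of system instability (AoSI) reflects both the presence and the persistence of instability. In their model the mode is a binary Markov process, and compressed and uncompressed packets restore stability with given probabilities. They show that a multi-threshold policy is optimal.

For an actual plant, the effect of a packet is decided by the dynamics and by the code. The underlying question is then how small the AoSI can be made with a given channel and energy budget. The data-rate theorem says that keeping a linear plant bounded requires a capacity of at least $h=\sum_i\log|\lambda_i|$, the sum being over the unstable eigenvalues. The AoSI demands less in two ways. The mode may depend on only a few features of the state, such as a tracking error, and the stable mode need only be visited from time to time. One may therefore hope to operate below $h$.

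We answer this question for linear plants with bounded disturbances and a large tolerance on the features. There are two regimes.
\begin{enumerate}
\item \textbf{Finite age}: Except at finitely many capacities, the optimum is that of the best periodic pattern of stable times that the channel can afford (Theorem~\ref{th:stair}). Capacity is saved only if the ratio of two distinct eigenvalues is a root of unity.
\item \textbf{Growing age}: Below the cheapest pattern, the average AoSI is infinite. For almost every plant with $p$ features, its least growth rate per time step at capacity $R$ is
\[
\frac12\Big(1-\frac{1-\theta}{\log(1/\theta)}\Big),\quad
\sum_i\theta^{\lfloor (i-1)/p\rfloor}\log|\lambda_i|=R,
\]
where $|\lambda_1|\ge|\lambda_2|\ge\cdots$, and $\theta=0$ if there is no positive root (Theorem~\ref{th:growth}). With a reduced list of eigenvalues, the same law holds for every single-feature plant with an algebraic system matrix.
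\end{enumerate}
The data-rate limit is the endpoint $\theta=1$ of the second law. For one feature, the other endpoint is the logarithm of the spectral radius. Below $h$ the state cannot remain bounded, and our policies let it diverge between stable times, which the AoSI permits. The results thus also show what a small AoSI does and does not certify.

\subsection{Related Work}
The AoSI descends from the age of information \cite{kaul} and the age of incorrect information \cite{aoii}. The data-rate theorem is proved in \cite{tm,ne} for noiseless links and extended to noisy ones in \cite{ms,sm}. Converses that combine volume estimates with a strong channel converse appear in \cite{ms,ky}, and our Lemma~\ref{lem:info} is of this kind. Rate--cost tradeoffs are studied through directed information in \cite{kh,ack}. The two closest formulations each contain one of our two relaxations. Colonius and Kawan \cite{ck} constrain an output at all times, while Sibai and Mallada \cite{sibai} require the state to return to a set within a fixed time. The effects found here come from combining the two.

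It is classical that periodic sampling loses rank when eigenvalue ratios are roots of unity \cite{khn}. Park and Sahai \cite{ps} showed that such eigenvalue cycles govern Kalman filtering with erasures. Geometric schedules with a random phase come from search theory \cite{bn}, and the use of tree codes in control follows \cite{sm}. Our converses also rely on theorems of Szemer\'edi \cite{sz} and Evertse \cite{ev}. To our knowledge, neither of the two laws above was previously known.

\subsection{Paper Outline}
Section~\ref{sec:model} sets up the problem. Section~\ref{sec:main} states the results, Section~\ref{sec:num} evaluates them on examples, and Section~\ref{sec:conc} concludes. The main proofs are in the appendices.

\section{System Model}\label{sec:model}
\subsection{Networked System Description}
The plant is
\begin{equation}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(t)\in\R^d,
\end{equation}
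and its features are $Cx(t)$, where $C$ is a $p\times d$ matrix of rank $p$. We assume that $(A,B)$ is controllable, that $(A,C)$ is observable, and that all eigenvalues of $A$ have modulus at least one, with $h=\log|\det A|>0$. Logarithms are natural, and $|\cdot|$ is the maximum norm on vectors.

Let $Q=[-1,1]^d$. The initial state has a bounded density on $Q$. The disturbance is any random sequence in $Q$ independent of $x(0)$, and it may be zero.

The link is a discrete memoryless channel $W(y|a)$ with finite alphabets. Input $a$ costs energy $e(a)\ge0$, and an idle input costs nothing. One example is a lossy link with idle, compressed and uncompressed transmissions, as in \cite{kas}. The sensor chooses $a(t)$ from $x(0),\dots,x(t)$ and the past channel outputs. The controller chooses $u(t)$ from $y(0),\dots,y(t)$. Both may use a shared independent random seed.

A policy is admissible if $\limsup_T\frac1T\sum_{t<T}e(a(t))\le\Gamma$ almost surely, where $\Gamma>0$ is the energy budget. Our results depend on the link only through its capacity
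\[
R=\max\{I(a;y):\E e(a)\le\Gamma\},
\]
which we assume to be positive.

\subsection{Semantic Metric Evolution}
Given a tolerance $\Delta$, time $t$ is \emph{stable} if $|Cx(t)|\le\Delta$. The AoSI starts from $s(0)=0$. For $t\ge1$, it is $s(t)=0$ if $t$ is stable and $s(t)=s(t-1)+1$ otherwise.

A \emph{penalty} is a nondecreasing function $f$ of at most polynomial growth with $f(0)=0$. The choice $f(s)=s$ is the metric of \cite{kas}, and $f(s)=\mathbf 1\{s>0\}$ measures presence alone.

\subsection{Problem Statement}
We seek the optimal average penalty and the optimal growth rate of the average AoSI:
\begin{align}
D^*&=\inf_{\Delta,\pi}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\E f(s(t)),\\
\kappa^*&=\inf_{\Delta,\pi}\ \limsup_{T\to\infty}\frac1{T^2}\sum_{t<T}\E s(t).
\end{align}
Here $\pi$ ranges over admissible policies, which do not depend on $T$. As in the data-rate theorem, $\Delta$ is finite but may be large compared with the disturbance. Our lower bounds hold for every $\Delta$.

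\section{Main Result}\label{sec:main}
\subsection{Information Constraint and Optimal Solution Structure}
For a list of times $\tau=(\tau_1,\dots,\tau_q)$, stack the matrices $CA^{\tau_1},\dots,CA^{\tau_q}$. Let $J(\tau)$ be the largest absolute value of a minor of this stack, counting the empty minor as $1$. The following lemma limits which times can be stable together.

\begin{lemma}\label{lem:info}
Fix $\Delta$, an admissible policy, $q$ and $\eta>0$. Almost surely, for all large $t$, every list $\tau$ of at most $q$ stable times in $[0,t]$ satisfies $\log J(\tau)\le(R+\eta)t$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:info}.
\end{IEEEproof}

Call two eigenvalues \emph{resonant} if their ratio is a root of unity, and let $N$ be the least common multiple of the orders of these roots. Thus $N=1$ if no two distinct eigenvalues are resonant.

A \emph{pattern} is a set $P\subseteq\Z/N\Z$. Let $V_P$ be the span of the rows of $CA^t$ over all $t\in P+N\Z$. This space is invariant under right multiplication by $A^N$, and we put
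\begin{equation}
h(P)=\frac1N\log\big|\det(A^N|_{V_P})\big|,\qquad h(\emptyset)=0.
\end{equation}
For $P\ne\emptyset$, let $s_P(t)$ be the distance from $t$ back to the latest element of $P+N\Z$ not exceeding $t$. The cost of a pattern is
\[
\bar f(P)=\frac1N\sum_{t=0}^{N-1}f(s_P(t)),\qquad \bar f(\emptyset)=\sup f.
\]

\begin{theorem}\label{th:stair}
For every system of Section~\ref{sec:model} and every penalty,
\[
\min_{P:\,h(P)\le R}\bar f(P)\ \le\ D^*\ \le\ \min_{P:\,h(P)<R}\bar f(P).
\]
The two sides are equal unless $R$ is one of the finitely many numbers $h(P)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:stair}.
\end{IEEEproof}

The optimum is a staircase, so time sharing between two steps is impossible. A part of the plant that has been neglected can be recovered only by sending all the information that was withheld.

Since $V_{P+1}=V_PA$, the function $h(P)$ is shift invariant. It is also monotone in $P$. Hence the threshold for a finite average AoSI is $h_*=h(\{0\})$.

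\begin{proposition}
If $N=1$, then $D^*=0$ for $R>h$ and $D^*=\sup f$ for $R<h$. For any $N$, the optimal presence is at least $1-R/h$, and the optimal average AoSI is at least $(h/R-1)/2$.
\end{proposition}
\begin{IEEEproof}
The first claim is immediate from Theorem~\ref{th:stair}. The logarithm of $|\det|$ is modular and monotone on invariant subspaces. Since $V_{P\cup P'}=V_P+V_{P'}$ and $V_{P\cap P'}\subseteq V_P\cap V_{P'}$, the function $h(P)$ is submodular. Therefore
\[
h(P)\ge\sum_{r\in P}\big[h(\{0,\dots,r\})-h(\{0,\dots,r-1\})\big].
\]
Summing over the $N$ shifts of $P$ gives $Nh(P)\ge|P|h$. A nonempty pattern has presence $1-|P|/N$ and, by convexity, average age at least $(N/|P|-1)/2$. Now apply Theorem~\ref{th:stair}.
\end{IEEEproof}

Both bounds are approached as $R\downarrow h/N$ when $A$ is a multiple of the cyclic shift on $\R^N$ and $C$ reads one coordinate.

\subsection{Computation of the Optimal Growth Rate}
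We now take $R<h_*$. From each class of resonant eigenvalues, keep one of largest multiplicity and repeat it according to that multiplicity. Write the resulting list as $\lambda_1,\dots,\lambda_n$, in order of decreasing modulus. If $N=1$, this is the whole spectrum. Define
\begin{equation}
L_j=\sum_{i:\,\lceil i/p\rceil=j}\log|\lambda_i|,\qquad
\Psi(\theta)=\sum_{j\ge1}L_j\theta^{j-1}.
\end{equation}

The plant is in \emph{general position} if $N=1$, the eigenvalues are simple, and $C$ maps any $p$ vectors of an eigenbasis to linearly independent vectors. We treat three cases:
\begin{itemize}
\item[(i)] $p=1$, and $A$ has algebraic (for instance rational) entries;
\item[(ii)] $A$ and $C$ have algebraic entries, and the plant is in general position;
\item[(iii)] $C$ is arbitrary, and $A$ lies outside a Lebesgue-null set that depends on $C$.
\end{itemize}
The null set includes all plants not in general position. In each case $\Psi(1)=h_*$. This is clear for $N=1$. For $p=1$, observability makes the characteristic polynomial of $A^N$ on $V_{\{0\}}$ equal to the minimal polynomial of $A^N$, which is $\prod_i(X-\lambda_i^N)$.

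Let $z(t+1)=Az(t)+w(t)$, $z(0)=x(0)$, be the uncontrolled plant. Consider the set of all vectors $(Cz(\tau_j))_{j\le q}$ obtained as $x(0)$ and the $w(t)$ range over $Q$. Let $Z(\tau)$ be its sum with $[-1,1]^{pq}$. The next lemma gives the information content of widely spaced samples, and shows that the disturbance adds nothing to first order.

\begin{lemma}\label{lem:sparse}
Assume (i), (ii) or (iii), and fix $q$ and $\delta>0$. Uniformly over lists $\tau_1>\dots>\tau_q\ge0$ whose gaps are at least $\delta\tau_1$,
\begin{equation}\label{eq:low}
\log J(\tau)\ge\sum_{j\le q}L_j\tau_j-o(\tau_1).
\end{equation}
If all $\tau_j$ are multiples of $N$, then also
\begin{equation}\label{eq:vol}
\log\vol Z(\tau)=\sum_{j\le q}L_j\tau_j+o(\tau_1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sparse}.
\end{IEEEproof}

Thus the latest stable time pays for the $p$ fastest eigenvalues, the one before it for the next $p$, and so on. Let $\theta(R)$ be $0$ if $R\le L_1$, and the root of $\Psi(\theta)=R$ in $(0,1)$ otherwise. This function is continuous for $R<h_*$. Put $\Lambda(\theta)=(1-\theta)/\log(1/\theta)$ and $\Lambda(0)=0$.

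\begin{theorem}\label{th:growth}
Assume (i), (ii) or (iii). For every $R<h_*$,
\begin{equation}
\kappa^*=\tfrac12\big(1-\Lambda(\theta(R))\big).
\end{equation}
For $R>L_1$, this value is approached by aiming at the stable mode only at the times $t_k=N\lceil\theta^{-k-U}\rceil$, where $U$ is uniform on $[0,1]$ and $\theta\uparrow\theta(R)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:growth}.
\end{IEEEproof}

In these three cases, the two theorems give the optimal average AoSI, or its optimal growth rate, at all but finitely many capacities.

\section{Numerical Results}\label{sec:num}
In this section, capacities are in bits. Table~\ref{tab:one} concerns a single-feature plant with eigenvalues $2$, $-2$ and $3e^{\pm2\pi i/3}$. Here $N=6$ and
\[
h(P)=|P\bmod2|+\min\{2,|P\bmod3|\}\log_23 .
\]
The classical limit is $5.17$ bits, and any capacity above half of it gives a finite average AoSI.

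\begin{table}[h]
\caption{The staircase of Theorem~\ref{th:stair}}\label{tab:one}
\centering
\begin{tabular}{cccc}
\toprule
Capacity & Pattern & Presence & Average AoSI\\
\midrule
below $2.58$ & $\emptyset$ & $1$ & $\infty$\\
$2.58$ to $3.58$ & $\{0\}$ & $5/6$ & $2.5$\\
$3.58$ to $4.17$ & $\{0,3\}$ & $2/3$ & $1$\\
$4.17$ to $5.17$ & $\{0,2,4\}$ & $1/2$ & $0.5$\\
above $5.17$ & all & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:two} concerns $A=\mathrm{diag}(8,4,2)$ with rational $C$ in general position. The classical limit is $6$ bits for every $p$. The polynomial $\Psi$ is $3+2\theta+\theta^2$, $5+\theta$ and $6$ for $p=1,2,3$. The value $0.5$ is what one gets without communicating. Hence the number of features, which has no effect on the classical limit, decides what can be done below it.

\begin{table}[h]
\caption{The growth rate $\kappa^*$ of Theorem~\ref{th:growth}}\label{tab:two}
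\centering
\begin{tabular}{cccccc}
\toprule
Capacity & $3$ & $3.5$ & $4$ & $5$ & $5.5$\\
\midrule
$p=1$ & $0.5$ & $0.240$ & $0.168$ & $0.070$ & $0.033$\\
$p=2$ & $0.5$ & $0.5$ & $0.5$ & $0.5$ & $0.139$\\
$p=3$ & $0.5$ & $0.5$ & $0.5$ & $0.5$ & $0.5$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}
We have characterized the tradeoff between capacity and AoSI for linear plants with bounded disturbances and a large tolerance. A finite average AoSI below the data-rate limit is possible only through resonance. At lower capacities, almost every plant obeys a growth law given by one polynomial built from its eigenvalues. Our growth law does not cover multi-feature plants outside general position, or a null set of plants with transcendental entries. The optimum for a fixed small tolerance also remains open.

\appendices
\section{Proof of Lemma~\ref{lem:info}}\label{app:info}
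Throughout the appendices, $c$ denotes a positive constant that does not depend on time and may change between occurrences. We write $\poly(t)$ for a factor bounded by a fixed polynomial in $t$.

The optimality conditions for $R$ give an output distribution $\mu$ and a number $\gamma\ge0$ with
\[
D(W(\cdot|a)\|\mu)\le R+\gamma(e(a)-\Gamma)\quad\text{for all }a.
\]
Let $\iota_t=\sum_{j<t}\log[W(y(j)|a(j))/\mu(y(j))]$. It differs from the sum of the corresponding divergences by a martingale with bounded increments. By admissibility, $\limsup_t\iota_t/t\le R$ almost surely.

Let $\tilde\Pr$ be the law of the system when the channel outputs are replaced by independent samples of $\mu$. Under $\tilde\Pr$, the state $x(0)$ is independent of the controls and disturbances. Given these, stability at all times of $\tau$ confines $(CA^{\tau_j}x(0))_j$ to a cube of side $2\Delta$. Integrating first over the coordinates of $x(0)$ that belong to a largest minor gives
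\[
\tilde\Pr(\text{all times of $\tau$ are stable})\le c/J(\tau).
\]
The likelihood ratio of the true law to $\tilde\Pr$ up to time $t$ is $e^{\iota_t}$. Consider the event that $\iota_t\le(R+\eta/2)t$ and some list in $[0,t]$ with $\log J(\tau)>(R+\eta)t$ is stable. Its probability is therefore at most $c(t+1)^qe^{-\eta t/2}$. The Borel--Cantelli lemma completes the proof.

\section{Proof of Theorem~\ref{th:stair}}\label{app:stair}
For $P\neq\emptyset$, let $G$ be a matrix whose rows form a basis of $V_P$. Then $GA^N=\bar AG$ for a matrix $\bar A$ with $|\det\bar A|=e^{Nh(P)}$.

\subsection{Lower Bound}
Let $k\ge1$. By the choice of $N$, distinct eigenvalues of $A^N$ have distinct $k$th powers. Since $A$ is invertible, taking powers preserves the sizes of Jordan blocks. Hence $A^{Nk}$ and $A^N$ have minimal polynomials of equal degree, and they generate the same algebra. It follows that the rows of $CA^{r+jNk}$, $0\le j<d$, span $V_{\{r\}}$.

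Fix $\delta>0$ and cut time into windows of length $M$, a large multiple of $N$. In a given window, let $P$ be the set of residues that have at least $\delta M/N$ stable times. At most $\delta M$ stable times of the window lie outside $P+N\Z$.

Szemer\'edi's theorem \cite{sz} states that a subset of density at least $\delta$ in a long enough interval contains a $d$-term arithmetic progression. Suppose that the window starts at $t$ and that $P\ne\emptyset$. Then the rows of $CA^{\tau_j-t}$, over the stable times $\tau_j$ of the window, span a space containing $V_P$. So $GA^t=\bar A^{t/N}G$ is obtained from the stack of the $CA^{\tau_j}$ by left multiplication with one of finitely many matrices. The Cauchy--Binet formula gives $J(\tau)\ge c\,e^{th(P)}$. There are finitely many patterns, so Lemma~\ref{lem:info} shows that almost surely $h(P)\le R$ in all late windows.

If $P\ne\emptyset$, then $s\ge s_P$ throughout the window, except within $N$ steps after its start or after a stable time outside $P+N\Z$. The average penalty in the window is thus at least
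\[
\bar f(P)-(\delta+1/M)Nf(N).
\]
If $P=\emptyset$, then for any $K$ we have $s\ge K$ at all but $K(\delta M+1)$ times. The average is then at least $f(K)(1-K\delta-K/M)$.

Let $M\to\infty$, then $\delta\to0$, then $K\to\infty$. Almost surely, the lower limit of the average penalty is at least $\min_{h(P)\le R}\bar f(P)$. Fatou's lemma gives the bound on $D^*$.

\subsection{Channel Code}
The sensor knows the past controls, so it can compute $z$. The controller knows $x-z$, which depends only on the controls. We describe $z$ by a stream of bits, which is independent of the channel noise and of the following code.

\begin{lemma}\label{lem:tree}
Let such a stream enter the encoder at $R'<R$ nats per step. Let $F_m(t)$ be the event that, at time $t$, the decoder errs on a bit that entered by time $t-m$. There are an admissible code and $\alpha>0$ with the following properties.
\begin{itemize}
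\item[(a)] $\Pr(F_m(t))\le ce^{-\alpha m}$ for all $m$ and $t$.
\item[(b)] Let $m$ be large and let $I$ be an interval of $l\ge2m$ steps. The probability that every $m$ consecutive steps of $I$ include a time $t$ at which $F_m(t)$ occurs is at most $e^{-\alpha l}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Use the seed to attach an independent letter, drawn from the capacity-achieving distribution, to each time and each possible string of bits entered by that time. Send the letter of the true string and decode by maximum likelihood. The law of large numbers gives admissibility.

Condition on the stream. Call $[t',t]$ an error interval if some string that first departs from the true one at time $t'$ is at least as likely as the true one at time $t$. By the random coding bound \cite[Ch.~5]{gal}, an interval of $r$ steps is an error interval with probability at most $ce^{-\beta r}$, for some $\beta>0$. These events are independent for disjoint intervals. Summing over $r\ge m$ proves (a).

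On the event in (b), at least half of $I$ is covered by error intervals of length at least $m$ that end in $I$. Some disjoint subfamily then has total length at least $l/4$. A union bound over such families gives the probability bound
\[
e^{-\beta l/8}\Big(1+\sum_{r\ge m}ce^{-\beta r/2}\Big)^l\le e^{-\beta l/16}
\]
for large $m$. Take $\alpha=\beta/16$.
\end{IEEEproof}

We also use a standard covering bound. If $E\subseteq E'$ are symmetric convex bodies in $\R^k$, then $E'$ is covered by at most $3^k\vol E'/\vol E$ translates of $E$. Note also that $\|A^{-j}\|\le\poly(j)$ for $j\ge0$.

\subsection{Upper Bound}
The empty pattern needs no proof. Let $P\ne\emptyset$ and $h(P)<R'<R$, and let $M\ge d$ be a large multiple of $N$.

Let $E$ be a centered cube large enough to contain $Gz(0)$ and the effect of $M$ disturbances on $Gz$. If $Gz(kM)$ is known up to $E$, then $Gz((k+1)M)$ is known up to
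\[
\bar A^{M/N}E+E\subseteq\poly(M)\bar A^{M/N}E .
\]
This set is covered by $\poly(M)e^{Mh(P)}$ translates of $E$. The sensor sends the index of the correct translate, which fits into $M$ steps at rate $R'$.

Fix a large $m\ge4M$. At time $kM$, the controller uses the bits that entered by time $kM-m$ to form an estimate $\zeta_{k+1}$ of $Gz((k+1)M)$. Unless $F_m(kM)$ occurs, the error is bounded by a constant depending on $m$ and $M$. The controller then applies the $M$ inputs of least Euclidean norm that make $G(x-z)=-\zeta_{k+1}$ at time $(k+1)M$.

Call the period $[kM,(k+1)M)$ good if neither $F_m((k-1)M)$ nor $F_m(kM)$ occurs. In a good period, $Gx(kM)$ and $\zeta_{k+1}-\bar A^{M/N}\zeta_k$ are bounded, and hence so are the inputs. For $t\in P+N\Z$ in this period, the rows of $CA^{t-kM}$ lie in $V_P$. Thus $|Cx(t)|\le\Delta$ for a suitable $\Delta$ that does not depend on $k$.

Consequently $s(t)\le s_P(t)$ if the current and the previous period are good. Moreover, Lemma~\ref{lem:tree}(b) gives $\Pr(s(t)\ge l)\le e^{-\alpha l}$ for $l\ge2m$. Hence, for large $t$,
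\[
\E f(s(t))\le f(s_P(t))+3ce^{-\alpha m}f(2m)+\sum_{l\ge2m}f(l)e^{-\alpha l}.
\]
Averaging over $t$ and letting $m\to\infty$ gives $D^*\le\bar f(P)$.

\section{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}
Write $\Phi(\tau)=\sum_{j\le q}L_j\tau_j$. We use basis functions $b_1,\dots,b_n$. For $p=1$, let $b_i(t)=t^{\nu_i}\lambda_i^t$, where $\nu_i=0,1,\dots$ numbers the repetitions of an eigenvalue. In general position, let $b_i(t)=\lambda_i^tCv_i$, where the $v_i$ are eigenvectors.

In both cases $b_i(t)=CA^tv_i$ for some complex vector $v_i$; for $p=1$ this follows from observability. Resonant eigenvalues have the same $t$th power when $N$ divides $t$. So for every $v\in Q$ and $r\ge0$ there are coefficients $|\gamma_i|\le\poly(r)$ with
\begin{equation}\label{eq:basis}
CA^{t-r}v=\sum_i\gamma_i\lambda_i^{-r}b_i(t),\qquad t\in N\Z .
\end{equation}

\subsection{A Dominant Term}
By the Cauchy--Binet formula, every minor of the matrix with columns $(b_i(\tau_j))_j$ is at most $cJ(\tau)$ in modulus. Take its first $\min\{n,pq\}$ columns, and assign column $i$ to sample $\lceil i/p\rceil$. From each sample take as many rows as it has columns assigned. In general position, choose these rows so that the assigned vectors $Cv_i$ have a nonzero minor on them.

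Expand the resulting determinant $\Omega$ by Laplace's rule. In general position, expand along the samples. For $p=1$, expand along the groups of columns with equal eigenvalue. We obtain a bounded number of nonzero terms of the form
\begin{equation}\label{eq:term}
\xi=\chi\prod_i\lambda_i^{\tau_{j(i)}} .
\end{equation}
In general position, $\chi$ belongs to a fixed finite set. For $p=1$, it is, up to sign, a product of Vandermonde determinants in the $\tau_j$, and so a nonzero integer of size $\poly(\tau_1)$. The sorted term $\xi_*$, for which $j(i)=\lceil i/p\rceil$, satisfies $|\xi_*|\ge ce^{\Phi(\tau)}$.

To prove \eqref{eq:low}, it suffices to show that
\begin{equation}\label{eq:nocancel}
|\Omega|\ge e^{-o(\tau_1)}|\xi_*|.
\end{equation}
The difficulty is that eigenvalues of equal modulus produce terms of equal size, which might cancel at well-chosen times.

\subsection{Cases (i) and (ii)}
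We use the following result \cite[Theorem~2]{ev}. Let $S$ be a finite set of places of a number field that contains the infinite places, with absolute values normalized to satisfy the product formula. Fix $k$, $\epsilon>0$ and $\wp_0\in S$. Then all algebraic integers $\xi_1,\dots,\xi_k$ of the field with no vanishing nonempty subsum satisfy
\[
\Big|\sum_i\xi_i\Big|_{\wp_0}\prod_i\prod_{\wp\in S}|\xi_i|_\wp\ \ge\ c\,H^{-\epsilon}\max_i|\xi_i|_{\wp_0},
\]
where $H$ is the largest modulus of a conjugate of any $\xi_i$.

Choose the field and $S$ so that the $\lambda_i$, the fixed coefficients in \eqref{eq:term}, and a common integer denominator of these numbers are $S$-units. In case (ii) we take algebraic eigenvectors for this purpose. After multiplication by a power of the denominator, our terms are algebraic integers with $H=e^{O(\tau_1)}$. The double product is at most $\poly(\tau_1)$ by the product formula. Hence any collection of our terms without a vanishing subsum satisfies
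\begin{equation}\label{eq:ev}
\Big|\sum\xi\Big|_\wp\ge e^{-o(\tau_1)}\max|\xi|_\wp\qquad(\wp\in S).
\end{equation}

No ratio of distinct $\lambda_i$ is a root of unity. By Kronecker's theorem, any two of them differ in absolute value at some place of $S$. So there is a real linear combination $\omega$ of the functions $\log|\cdot|_\wp$, arbitrarily close to $\log|\cdot|$, that separates the distinct $\lambda_i$. Order the eigenvalues by decreasing $\omega$. This only breaks ties in modulus and leaves $\Phi$ unchanged.

Any term $\xi\ne\xi_*$ has an inversion: some eigenvalue has a larger $\omega$ but an earlier time than another. Exchanging their times raises $\sum_i\omega(\lambda_i)\tau_{j(i)}$ by at least $c\delta\tau_1$, and the sorted assignment maximizes this sum. Therefore
\begin{equation}\label{eq:gap}
\omega(\xi_*)-\omega(\xi)\ge c\delta\tau_1-O(\log\tau_1).
\end{equation}

Suppose that $\xi_*$ belongs to a minimal vanishing subsum, and let $\xi$ be another term in it. Removing either of these two leaves a sum that has no vanishing subsum, contains the other, and equals the negative of the removed term. Applying \eqref{eq:ev} both ways gives $\log|\xi/\xi_*|_\wp=o(\tau_1)$ for all $\wp\in S$. This contradicts \eqref{eq:gap} for large $\tau_1$.

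Every vanishing subsum splits into minimal ones, so none contains $\xi_*$. Delete a maximal vanishing subsum from $\Omega$ and apply \eqref{eq:ev} to the remainder. This proves \eqref{eq:nocancel}.

\subsection{Case (iii)}
Almost every $A$ is in general position. Near such a matrix, we may use as coordinates the eigendirections and a vector $\phi\in\R^d$ of log-moduli and arguments of the eigenvalues. By Fubini's theorem, we may fix the eigendirections. Each term \eqref{eq:term} is then a constant times $e^{\langle\rho,\phi\rangle}$. The complex vectors $\rho$ have size $O(\tau_1)$ and mutual distances at least $\delta\tau_1$.

Restrict $\phi$ to a cube of side $1/\tau_1$ and rescale it to the unit cube. Divide $\Omega$ by its largest term at a fixed corner. The functions so obtained lie in a compact family of exponential sums. No member of this family is identically zero, because the exponents are separated. Their maxima on the cube are thus bounded below, and they are uniformly bounded on any fixed complex ball.

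For such analytic functions, Cartan's estimate (see \cite{nsv}) bounds the volume on which the modulus is below $\epsilon$ by $c\epsilon^\beta$, with uniform $c,\beta>0$. Hence, in a bounded range of $\phi$, the set where $|\Omega|<e^{-\sqrt{\tau_1}}|\xi_*|$ has volume at most $ce^{-\beta\sqrt{\tau_1}}$. This is summable over all lists $\tau$. By the Borel--Cantelli lemma, \eqref{eq:nocancel} holds for almost every $\phi$, simultaneously for all $q$ and all rational $\delta$.

\subsection{The Volume}
The body $Z(\tau)$ is a sum of symmetric segments. Its generators are the unit vectors and the columns
\[
\big(\mathbf 1\{\tau_j\ge r\}CA^{\tau_j-r}v\big)_j,\qquad 0\le r\le\tau_1,
\]
where $v$ is a coordinate vector. Its volume is $2^{pq}$ times the sum of the moduli of all minors of the matrix of these columns. The columns with $r=0$ give $\vol Z(\tau)\ge J(\tau)$. There are $\poly(\tau_1)$ minors, so it remains to bound each by $\poly(\tau_1)e^{\Phi(\tau)}$.

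By \eqref{eq:basis} and multilinearity, it suffices to consider columns obtained by sampling $\lambda_i^{-r}b_i(t)\mathbf 1\{t\ge r\}$. Suppose that index $i$ occurs with cut times $r_1<\dots<r_k$. For $l<k$, subtract from the $l$th of these columns a multiple of the next, so that it is supported on $r_l\le t<r_{l+1}$. Its entries are then at most $\poly(\tau_1)|\lambda_i|^{r_{l+1}-r_l}$.

In any term of the determinant these exponents telescope. The columns with index $i$ thus contribute at most $\poly(\tau_1)|\lambda_i|^{\tau_{j(i)}}$ together, where $j(i)$ is the sample used by the last of them. Each sample has only $p$ rows, so $\sum_i\tau_{j(i)}\log|\lambda_i|\le\Phi(\tau)$. This proves \eqref{eq:vol}.

\section{Proof of Theorem~\ref{th:growth}}\label{app:growth}
Let $q=\lceil n/p\rceil$, so that $L_j=0$ for $j>q$.

\subsection{Lower Bound}
We first show that, almost surely,
\begin{equation}\label{eq:logavg}
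\limsup_{T\to\infty}\frac1{\log T}\sum_{t=1}^T\frac{t-s(t)}{t^2}\le\Lambda(\theta(R)).
\end{equation}
This is clear if there are finitely many stable times. Otherwise fix $\delta>0$ with $R_\delta=R+(h+2)\delta<h_*$. Let $t_1\ge1$ be a stable time, and let $t_{k+1}$ be the first stable time that is at least $(1+\delta)t_k$.

Among $t_k,\dots,t_{k-q+1}$, keep those that are at least $\delta t_k$. Their gaps are at least $\delta^2t_k$, so Lemmas~\ref{lem:info} and \ref{lem:sparse} apply to them. The discarded times contribute at most $\delta ht_k$ to the weighted sum. Hence, for all $k$ beyond some $k_0\ge q$,
\begin{equation}\label{eq:constraint}
\sum_{j\le q}L_j\frac{t_{k+1-j}}{t_k}\le R_\delta .
\end{equation}

Let $t_{k_0+K}\le T<t_{k_0+K+1}$ with $K\ge1$, and put $\vartheta=T^{-1/K}$. The product of $t_{k+1-j}/t_k$ over $k_0<k\le k_0+K$ telescopes and is at least $T^{-(j-1)}$. By the inequality of arithmetic and geometric means, the average of these ratios is at least $\vartheta^{j-1}$. Averaging \eqref{eq:constraint} gives $\Psi(\vartheta)\le R_\delta$, and so $\vartheta\le\theta(R_\delta)$.

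For $t_{k-1}\le t<t_k$ we have $t-s(t)\le(1+\delta)t_{k-1}$. Since $\sum_k1/t_k<\infty$,
\begin{align*}
\sum_{t=1}^T\frac{t-s(t)}{t^2}
&\le(1+\delta)\sum_{k=k_0+1}^{k_0+K}\Big(1-\frac{t_{k-1}}{t_k}\Big)+O(1)\\
&\le(1+\delta)K(1-\vartheta)+O(1)\\
&=(1+\delta)\Lambda(\vartheta)\log T+O(1).
\end{align*}
As $\Lambda$ is increasing and continuous, letting $\delta\to0$ proves \eqref{eq:logavg}.

Fatou's lemma now gives
\[
\sum_{t=1}^T\frac{\E s(t)}{t^2}\ge\big(1-\Lambda(\theta(R))-o(1)\big)\log T.
\]
If $\sum_{t<T}\E s(t)\le\kappa T^2$ for all large $T$, summation by parts bounds the left side by $2\kappa\log T+O(1)$. Hence $2\kappa^*\ge1-\Lambda(\theta(R))$.

\subsection{Upper Bound}
For $R\le L_1$, use $s(t)\le t$. Otherwise fix $0<\theta<\theta(R)$ and $\eta>0$ with $R'=\Psi(\theta)+3\eta<R$. Draw $U$ from the seed and let $t_k=N\lceil\theta^{-k-U}\rceil$.

Put $E_r=CA^rQ$. Up to constant factors,
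\begin{equation}\label{eq:Er}
\vol E_r\asymp(1+r)^\nu e^{L_1r}
\end{equation}
for some $\nu\ge0$. For $p=1$ this follows from the Jordan form and observability. In general position it follows by computing the $p\times p$ minors of $CA^r$ in an eigenbasis.

Consider the phase from $t_k$ to $t_{k+1}$, of length $g$. The sensor describes the forecast $\psi(t)=CA^{t_{k+1}-t}z(t)$ in two stages. Assume inductively that the earlier messages specify $Cz(t_k),\dots,Cz(t_{k-q+1})$ up to $E_0$. For the finitely many early phases, any finite descriptions will do.

\emph{First stage.} Let $Z=Z(t_{k+1},\dots,t_{k-q+1})$. Its projection on the old samples is $Z'=Z(t_k,\dots,t_{k-q+1})$. Let $Z_0=\{v\in\R^p:(v,0)\in Z\}$. By convexity, each fiber of $Z$ over $Z'/2$ contains a translate of $Z_0/2$. With \eqref{eq:vol}, this gives
\[
\vol Z_0\le c\,\frac{\vol Z}{\vol Z'}=e^{\Psi(\theta)g+o(g)} .
\]

The forecast $\psi(t_k)$ is the value that $Cz(t_{k+1})$ would take if the disturbances vanished from time $t_k$ on. Two histories that agree with the earlier messages have old samples at bounded distance. Their forecasts therefore differ by an element of $cZ_0$. Varying only $w(t_k-1)$ shows likewise that $E_g\subseteq cZ_0$. By the covering bound and \eqref{eq:Er}, for large $k$ an index of at most $(\Psi(\theta)-L_1+\eta)g$ nats specifies $\psi(t_k)$ up to $E_g$. The sensor releases this index at time $t_k$.

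\emph{Second stage.} Fix a large $M$. For each multiple $r$ of $M$ with $0\le r<g$, the sensor releases at time $t_{k+1}-r$ an index that specifies the current forecast up to $E_r$.

Since $A^jQ\subseteq\poly(M)A^MQ$ for $0\le j\le M$, the previous error and the new disturbances together lie in $\poly(M)E_{r+M}$. This set also contains $E_r$. By \eqref{eq:Er}, the index takes at most $\poly(M)e^{L_1M}$ values, uniformly in $r$. Its length is thus at most $(L_1+\eta)M$ nats. The index for $r=0$ completes the induction.

\emph{Delivery.} Given $U$, both sides know the release times and the lengths of all indices. Feed them in order, at rate $R'$, into the code of Lemma~\ref{lem:tree}, padding when the queue is empty. A late phase releases at most $(R'-\eta)g+O(1)$ nats, so the backlog at the ends of phases stays bounded.

Fix $m$ and a multiple $r\ge m+d+M$ of $M$. For large $k$, the surplus $\eta g$ empties the queue before time $t_{k+1}-r$. After that, each index enters the code within $M$ steps of its release. So, unless $F_m(t_{k+1}-d)$ occurs, the controller knows $\psi(t_{k+1}-r)$ up to $E_r$ at time $t_{k+1}-d$. It then knows $Cz(t_{k+1})$ within a constant $\Delta$ that depends only on $r$ and the plant. With the next $d$ inputs it sets $C(x-z)$ at time $t_{k+1}$ to the negative of its estimate. Hence $t_{k+1}$ is stable with probability at least $1-ce^{-\alpha m}$, conditionally on $U$.

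\emph{Cost.} As $t\to\infty$, the ratio of the latest scheduled time to $t$ converges in law to $\theta^U$, whose mean is $\Lambda(\theta)$. Therefore
\[
\limsup_{t\to\infty}\E s(t)/t\le1-\Lambda(\theta)+ce^{-\alpha m}.
\]
Summing over $t<T$, and then letting $m\to\infty$ and $\theta\uparrow\theta(R)$, gives $2\kappa^*\le1-\Lambda(\theta(R))$. This completes the proof.

\end{document}
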